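\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\Lab}{\mathsf{Lab}}
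\newcommand{\edge}{\mathrm{edge}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{Testing Truncation Requires Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding from i.i.d.\ samples whether a distribution $\calP$ has been conditioned on an unknown set from a given family. For every $\calP$ and every family, however small its sets, we show that the sample complexity of this problem is, up to universal constants, the least $N$ such that $N$ samples suffice to learn a hypothesis with edge $\Omega(1/N)$. The reduction is black-box and applies to arbitrary alternatives. It shows that training on one part of the sample and validating on the rest is rate-optimal for every goodness-of-fit problem. We prove the same for two-sample problems.

For truncation by a $k$-junta, we turn any tester into an algorithm that uses the same samples and outputs $O(k)$ variables, one of which is relevant. We also show that any tester can be run on data mixed with a background, given a control sample of that background. Consequently, for every family, detecting truncation of an $\eta$ fraction of the data costs only an $O(1/\eta^2)$ factor more. For sets of a common measure at most $1/2$, seeing the discarded points saves only a constant factor.
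\end{abstract}

\section{Introduction}

Data are \emph{truncated} when observations outside some set are never recorded. Statisticians have estimated parameters from such data since the nineteenth century~\cite{Gal97}. A recent line of work asks how many samples are needed merely to notice the truncation. For convex sets~\cite{DNS23}, polynomial threshold functions~\cite{DLNS24} and juntas~\cite{HN23}, far fewer samples suffice than are needed to learn the set.

What, then, must a tester learn? He and Nadimpalli~\cite{HN23} considered truncation of the uniform distribution $\calU_n$ on $\zo^n$ by a \emph{$k$-junta}, a function that depends on at most $k$ \emph{relevant} variables. They suggested that testing requires learning these variables. Beretta, Harms and Koch~\cite{BHK25} later found the worst-case sample complexity of the problem, and it agrees with their bound for selecting relevant variables.

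We answer the question for every background distribution and every family of sets. Each tester can be converted into a weak learner, and the conversion is tight enough that validating the learner's output recovers a tester with the original sample complexity, up to a constant factor.

\paragraph{Notation.} Let $\calP$ be a distribution on a standard Borel space $\Omega$, and write $\calP|_S$ for $\calP$ conditioned on $S$. Let $\calC$ be any nonempty class of distributions on $\Omega$. Our main example is $\calC=\{\calP|_S:S\in\calF\}$ for a family of sets $\calF$. A \emph{tester} should output ``un-truncated'' on samples from $\calP$ and ``truncated'' on samples from any $\calD\in\calC$. We write $\Test_\delta(\calC)$ for the fewest samples with which both error probabilities can be made at most $\delta$. Throughout, $0<\delta\le 1/100$, and we omit the subscript when $\delta=1/100$. All implied constants are universal.

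\subsection{Our Results}

We give reductions from learning to testing, a reduction that removes noise from testing problems, and examples showing that the losses are optimal.

\subsubsection{Testing Requires Learning}

\begin{definition}
A \emph{hypothesis} is a function $h:\Omega\to(0,\infty)$ with $\E_{\calP}[h]\le1$. Its \emph{edge} on $\calD$ is
\[
\edge_{\calD}(h):=-\ln\E_{x\sim\calD}[1/h(x)].
\]
Let $\Learn_\delta(\calC)$ be the least $N\ge1$ for which some algorithm draws $N$ samples, always outputs a hypothesis, and for every $\calD\in\calC$ attains edge at least $\ln(1/\delta)/N$ with probability at least $1-\delta$.
\end{definition}

A hypothesis is a guess at the density of $\calD$ relative to $\calP$. The guess $h\equiv1$ has edge $0$, and by Jensen's inequality no hypothesis has positive edge on $\calP$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\calP$, $\calC$ and $\delta$,
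\[
\tfrac19\,\Test_\delta(\calC)\;\le\;\Learn_\delta(\calC)\;\le\;O\big(\Test_\delta(\calC)+\log(1/\delta)\big).
\]
In particular, $\Test(\calC)=\Theta(\Learn(\calC))$.
\end{theorem}

The theorem assumes nothing about the measures of the truncating sets, and the alternatives need not have densities relative to $\calP$. The tester behind the first inequality learns $h$ from one part of the sample and thresholds $\prod_i h(x_i)$ on the rest. Tests of this form therefore attain the optimal sample complexity, up to a constant factor, for every class.

\begin{remark}
Our learner outputs $h\ge1/2$. Suppose that $h$ has edge at least $\gamma\in(0,1]$ on $\calD=\calP|_S$, where $\calP(S)=\alpha$, and put $u=1-1/h$. Then $\E_{\calD}[u]\ge\gamma/2$. Also $h\ge1+u+u^2/2$, so $\E_{\calP}[u]\le-\E_{\calP}[u^2]/2$. Hence
\[
\mathrm{Cov}_{\calP}(u,\mathbf 1_S)\ge\alpha\big(\gamma+\E\nolimits_{\calP}[u^2]\big)/2\ge\alpha\sqrt{\gamma\E\nolimits_{\calP}[u^2]},
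\]
and $u$ has correlation at least $\sqrt{\alpha\gamma}$ with $\mathbf 1_S$. For sets of constant measure, a $T$-sample tester thus yields correlation $\Omega(1/\sqrt T)$. The usual hybrid argument guarantees only $\Omega(1/T)$.
\end{remark}

For juntas we can extract variables from the tester. The next theorem establishes a form of the suggestion in~\cite{HN23} for each individual tester and each individual junta.

\begin{theorem}\label{thm:junta}
Let $\calA$ be a $T$-sample tester that outputs ``un-truncated'' on $\calU_n$ with probability at least $99/100$. Given $k$, the algorithm \textsc{Variable-Finder} draws $T$ samples, runs $\calA$ at most $O(nk^2\log(2n))$ times, and outputs $O(k)$ variables. Suppose the samples come from $\calU_n|_{f^{-1}(1)}$ for a $k$-junta $f$, and that $\calA$ outputs ``truncated'' on this distribution with probability at least $99/100$. Then the output contains a relevant variable of $f$ with probability at least $9/10$.
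\end{theorem}

A random list of this length succeeds with probability only $O(k^2/n)$.

We next drop the assumption that $\calP$ is known. Let $\calQ$ be a distribution of labeled examples $(x,b)\in\Omega\times\{\pm1\}$. An algorithm \emph{detects $\calQ$ with error $\delta$} if it accepts examples from $\calQ$ with probability at least $1-\delta$, and accepts with probability at most $\delta$ once their labels are replaced by fair coins. This models two-sample testing: toss $b$, and draw $x$ from $\calD$ if $b=1$ and from $\calP$ otherwise.

\begin{theorem}\label{thm:unknown}
For every $T$-sample algorithm $\calA$ and every $\delta$, there is a learner that draws $N=O(T)$ labeled examples and outputs $u:\Omega\to[-\frac12,\frac12]$ with the following guarantee. If $\calA$ detects $\calQ$ with error $\delta$, then with probability at least $1-\delta$ the function $h(x,b)=1+b\,u(x)$ satisfies $\edge_{\calQ}(h)\ge\ln(1/\delta)/N$.
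\end{theorem}

Such an $h$ has mean $1$ whenever the labels are fair coins, so it can be validated as in Theorem~\ref{thm:main}. Training a real-valued classifier and scoring it on held-out data is therefore rate-optimal for every two-sample problem. Boosting shows that distribution-free detection is at most quadratically cheaper than learning, even among efficient algorithms.

\begin{corollary}\label{cor:boost}
Suppose a $T$-sample algorithm $\calA$ detects, with error $1/100$, every distribution labeled by a function in a given class. Then the class can be PAC learned to error $\eps$, with probability $9/10$, from $O\big((T^2/\eps)\log^2(2T/\eps)\big)$ examples and $\mathrm{poly}(T/\eps)$ calls to $\calA$.
\end{corollary}

\subsubsection{Noise and Discarded Samples}

Truncation may affect only part of the data. For $0<\eta\le1$, define
\[
\calC_\eta:=\{(1-\eta)\calP+\eta\calD:\calD\in\calC\}.
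\]
In the other direction, we might be shown the discarded points. If all sets in $\calF$ have measure $\alpha$, let $\Lab(\calF)$ be the number of examples needed to distinguish $(x,\mathbf 1_S(x))$, for unknown $S\in\calF$, from $(x,b)$ with error $1/100$. Here $x\sim\calP$ and $b$ is an independent bit of mean $\alpha$.

\begin{theorem}\label{thm:noise}
For every $\calP$, the following hold.
\begin{enumerate}
\item For every class $\calC$, we have $\Test(\calC_\eta)=O(\Test(\calC)/\eta^2)$.
\item If all sets in $\calF$ have measure $\alpha\in(0,1/2]$, then $\Test(\{\calP|_S:S\in\calF\})=\Theta(\alpha\cdot\Lab(\calF))$.
\end{enumerate}
\end{theorem}

The quantity $\alpha\cdot\Lab(\calF)$ is the expected number of positive examples, so the second item says that the negative examples are dispensable. By Theorem~\ref{thm:main}, both items also hold with $\Learn$ in place of $\Test$. They follow from a general result on background subtraction (Proposition~\ref{prop:subtract}), which allows composite nulls as well.

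\begin{remark}
Unlike our other reductions, this one takes exponential time. Gaussian elimination detects truncation by a parity, whereas testing the corresponding class $\calC_\eta$ solves the decision version of learning parity with noise. An efficient reduction is therefore unlikely.
\end{remark}

\subsubsection{Lower Bounds}

In Section~\ref{sec:lb} we show that the edge in Theorem~\ref{thm:main} and the factor $1/\eta^2$ in Theorem~\ref{thm:noise} are optimal up to constants, and that Corollary~\ref{cor:boost} is optimal up to logarithms.

\subsection{Related Work}

Earlier bounds on testing truncation treat one family at a time~\cite{DNS23,HN23,DLNS24,BHK25,CFHPS26}. The general problem is posed in~\cite{HN23}, and De, Li, Nadimpalli and Servedio~\cite{DLNS24} single out the following question.

\begin{question}
For which background distributions and families of sets is testing truncation asymptotically cheaper than learning?
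\end{question}

By Theorem~\ref{thm:main}, this happens exactly when weak learning, as measured by $\Learn$, is cheaper than learning. This is an equivalence between two tasks; we do not give a closed formula for their common complexity.

Yao's hybrid argument~\cite{Yao82} turns distinguishers into predictors. Vadhan~\cite{Vad17} and Kothari and Livni~\cite{KL18} used it to prove that refuting random labels is equivalent to learning, with polynomial losses in sample size. These are the closest precursors of Theorem~\ref{thm:unknown} and Corollary~\ref{cor:boost}. Theorem~\ref{thm:junta} is a search-to-decision reduction in the same tradition (see also~\cite{App13}).

In statistics, testing with a trained classifier goes back at least to Friedman~\cite{Fri04}, and our validation step is the split likelihood ratio test of Wasserman, Ramdas and Balakrishnan~\cite{WRB20}. Kim, Ramdas, Singh and Wasserman~\cite{KRSW21} analyzed classifier tests for Gaussians. Gerber, Han and Polyanskiy~\cite{GHP23} proved them optimal or nearly optimal for discrete distributions, smooth densities and the Gaussian sequence model. Our results cover all classes, using real-valued scores. Boolean scores can lose a logarithmic factor even against a single alternative~\cite{PJL24}.

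Testability can be characterized by the distance between convex hulls; see~\cite{LRR26} for the general form. For Gaussian shifts, Hellinger affinity has recently been compared with the optimized second moment of the likelihood ratio~\cite{Ada27}. Second moments cannot characterize the problems considered here, since they may be infinite for an alternative that is hard to detect. Finally, the first item of Theorem~\ref{thm:noise} is a testing analogue of the noise tolerance of PAC learning~\cite{AL88}.

\section{Preliminaries}

We identify a $T$-sample algorithm $\calA$ with the measurable function $A:\Omega^T\to[0,1]$ giving its probability of accepting, that is, of outputting ``truncated.'' For odd $r$, taking the majority of $r$ runs reduces an error of $\delta$ to at most $(4\delta)^{r/2}\le\delta^{r/3}$. We call this \emph{amplification}.

For a finite measure $\lambda$ of total mass $|\lambda|$, we write $\Poi(\lambda)$ for the Poisson process with intensity $\lambda$. It is a multiset of i.i.d.\ points from $\lambda/|\lambda|$ whose size is Poisson with mean $|\lambda|$. We use the standard superposition, thinning and marking properties of these processes. For a function $F$ of finite multisets, let $D_xF(X):=F(X+x)-F(X)$, where $X+x$ is $X$ with the point $x$ added.

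\begin{proposition}[Fock space representation~\cite{LP11}]\label{prop:fock}
If $X\sim\Poi(\lambda)$ and $\E[F(X)^2]<\infty$, then
\[
\E[F(X)^2]=\sum_{d\ge0}\frac1{d!}\int\big(\E[D_{x_1}\cdots D_{x_d}F(X)]\big)^2\,d\lambda^d(x_1,\ldots,x_d).
\]
\end{proposition}

\section{Upper Bounds}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:known}, Theorem~\ref{thm:junta} in Section~\ref{sec:junta}, Theorem~\ref{thm:unknown} and its corollary in Section~\ref{sec:unknown}, and Theorem~\ref{thm:noise} in Section~\ref{sec:subtract}.

\subsection{Learning via Rejection Sampling}\label{sec:known}

For a sequence $y$ of at most $T$ points, define
\[
M(y):=\delta+\E_{z\sim\calP^{T-|y|}}[A(y,z)].
\]
When $|y|<T$, put
\[
h_y(x):=\frac12\left(1+\frac{M(y,x)}{M(y)}\right),
\]
and when $|y|=T$, put $h_y\equiv1$. In both cases $h_y\ge1/2$ and $\E_{\calP}[h_y]=1$.

Reading the martingale of a test as a sequence of bets is a known device (see, e.g.,~\cite{KvM25}). The difficulty is that the winnings may come from a few rare, large payoffs, after which the tester stops betting. Our learner withholds such samples from the tester and keeps playing the bet that won. The rule it uses to pass samples on is Barker's acceptance rule~\cite{Bar65}.

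\begin{algorithm}[ht]
\textbf{Input:} A $T$-sample tester $\calA$ and sample access to $\calD$\\
\textbf{Output:} A hypothesis $h$

\medskip
$\textsc{Weak-Learner}(\calA,\calD)$:
\begin{enumerate}
\item Set $N:=\lceil3T+2\ln(1/\delta)\rceil$, and let $y_0$ be the empty sequence.
\item For $s=0,\ldots,N-1$, draw $x\sim\calD$. If $|y_s|<T$, then with probability $1/(2h_{y_s}(x))$ set $y_{s+1}:=(y_s,x)$. In all other cases set $y_{s+1}:=y_s$.
\item Output $h:=\prod_{s=0}^{N-1}h_{y_s}^{1/N}$.
\end{enumerate}
\caption{Learning from a tester when $\calP$ is known.}
\end{algorithm}

\begin{proposition}\label{prop:learner}
Suppose $\E_{\calP^T}[A]\le\delta$. Then \textsc{Weak-Learner} satisfies the following.
\begin{itemize}
\item It always outputs a hypothesis $h\ge1/2$.
\item If $\E_{\calD^T}[A]\ge1-\delta$, then $\E[\exp(-N\cdot\edge_{\calD}(h)/2)]\le3\sqrt\delta$.
\end{itemize}
\end{proposition}

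\begin{proof}
The first item follows from the AM--GM inequality. For the second, define
\[
a(y):=\E_{\calD}[1/h_y]\qquad\text{and}\qquad W:=\prod_{s=0}^{N-1}\sqrt{a(y_s)}.
\]
H\"older's inequality gives $\E_{\calD}[1/h]\le\prod_s a(y_s)^{1/N}$, so it suffices to show that $\E[W]\le3\sqrt\delta$.

We use two potential functions. For $|y|=T$, let $U(y):=1$ and $V(y):=0$. For $|y|<T$, let
\[
U(y):=\E_{x\sim\calD}\left[\frac{U(y,x)}{h_y(x)}\right]\qquad\text{and}\qquad V(y):=3^{-|y|}.
\]
Consider one step from $y$ to $y'$, where $|y|<T$, and write $a=a(y)$. A point is appended with probability $a/2$, so
\begin{align*}
\E[U(y')]&=\tfrac12U(y)+\big(1-\tfrac a2\big)U(y)=\tfrac{3-a}{2}\,U(y),\\
\E[V(y')]&\le\tfrac a6V(y)+\big(1-\tfrac a2\big)V(y)=\tfrac{3-a}{3}\,V(y).
\end{align*}
We have $\sqrt a\,(3-a)\le2$, because $2-3z+z^3=(z-1)^2(z+2)\ge0$ for $z\ge0$. Therefore
\[
\sqrt a\,\E[U(y')]\le U(y)\qquad\text{and}\qquad\sqrt a\,\E[V(y')]\le\tfrac23V(y).
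\]
Both inequalities also hold when $|y|=T$, since then $a=1$ and $y'=y$. Iterating them, and using that $U+3^TV\ge1$ everywhere, we obtain
\begin{equation}\label{eq:W}
\E[W]\le\E\big[W\cdot(U(y_N)+3^TV(y_N))\big]\le U(y_0)+3^T(2/3)^N.
\end{equation}
The last term is at most $(8/9)^T\delta^{2\ln(3/2)}\le\sqrt\delta$.

It remains to bound $U(y_0)$. Since $h_y(x)\ge\sqrt{M(y,x)/M(y)}$, unrolling the definition of $U$ gives a telescoping product:
\[
U(y_0)=\E_{x\sim\calD^T}\left[\prod_{t=1}^T\frac1{h_{(x_1,\ldots,x_{t-1})}(x_t)}\right]
\le\E_{x\sim\calD^T}\sqrt{\frac{M(y_0)}{\delta+A(x)}}.
\]
Now $M(y_0)\le2\delta$, and by convexity $(\delta+A)^{-1/2}\le(1-A)\delta^{-1/2}+A$. Hence $U(y_0)\le\sqrt{2\delta}\,(\sqrt\delta+1)\le2\sqrt\delta$. Substituting into~\eqref{eq:W} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Amplify an optimal tester to error $\delta^4$, and apply Proposition~\ref{prop:learner} with $\delta^4$ in place of $\delta$. The learner draws $N=O(\Test_\delta(\calC)+\log(1/\delta))$ samples. By Markov's inequality,
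\[
\Pr\big[\edge_{\calD}(h)<\ln(1/\delta)/N\big]\le3\delta^2/\sqrt\delta\le\delta.
\]

Conversely, let $N=\Learn_\delta(\calC)$. Run the learner, draw $2N$ fresh samples, and output ``truncated'' if $\prod_ih(x_i)\ge1/\delta$. Under $\calP$ the product has mean at most $1$, so the error is at most $\delta$. Under $\calD\in\calC$, if the learner succeeds, the reciprocal of the product has mean at most $\delta^2$. The total error in this case is thus at most $2\delta$. The majority of three runs uses $9N$ samples and has error at most $3(2\delta)^2\le\delta$.
\end{proof}

\begin{remark}
Every value $M(y)$ is at least $\delta$, so it can be estimated to relative error $\xi$ from $\mathrm{poly}(1/\delta,1/\xi)$ runs of $\calA$. For constant $\delta$, we can therefore simulate the learner and evaluate $h$ to inverse-polynomial accuracy with $\mathrm{poly}(T)$ calls to $\calA$ and to a sampler for $\calP$.
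\end{remark}

\subsection{Finding a Relevant Variable via Re-randomization}\label{sec:junta}

We now arrange the samples as the rows of a $T\times n$ matrix and reveal it one column at a time. Let $M_j$ be the probability that $\calA$ accepts when columns $j+1,\ldots,n$ are replaced by fresh uniform bits, and let $\Delta_j:=M_j-M_{j-1}$. Irrelevant columns contribute martingale steps, so they are unlikely to raise $M_j$ from near $0$ to near $1$ on their own.

\begin{algorithm}[ht]
\textbf{Input:} A tester $\calA$, an integer $k$, and $T$ samples in $\zo^n$\\
\textbf{Output:} At most $10^6k$ variables

\medskip
$\textsc{Variable-Finder}(\calA,k)$:
\begin{enumerate}
\item Estimate $M_0,\ldots,M_n$ so that, with probability $0.99$, all errors are at most $1/(800k)$. Let $\widehat\Delta_j$ be the successive differences of the estimates.
\item Independently mark each $j$ with $|\widehat\Delta_j|\ge1/(200k)$ with probability $\min\{1,1000|\widehat\Delta_j|\}$.
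\item Output the first $10^6k$ marked variables, or all of them if there are fewer.
\end{enumerate}
\caption{Extracting variables from a junta truncation tester.}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
By Hoeffding's inequality, Step~1 takes $O(nk^2\log(2n))$ runs of $\calA$. Let $J$ be the set of relevant variables. We have $M_0\le0.01$ and $\E[M_n]\ge0.99$. A column $j\notin J$ is uniform and independent of the earlier columns, so $\Delta_j$ has conditional mean zero given those columns.

Let $\sigma$ be the least $j$ with $\sum_{i\in J,\,i\le j}|\Delta_i|\ge0.02$, or $\infty$ if there is none. Define
\[
L_j:=M_0+0.02+\sum_{i\le j,\ i\notin J,\ i<\sigma}\Delta_i.
\]
Since $\sigma\in J\cup\{\infty\}$, for $i\notin J$ the event $i<\sigma$ is determined by the earlier columns. Thus $(L_j)$ is a martingale. For $j<\sigma$ we have $M_j\le L_j\le M_j+0.04$, and from index $\sigma-1$ onward $L_j$ is constant. Hence $0\le L_n\le1.04$ and $\E[L_n]\le0.03$. It follows that
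\begin{align}
\Pr[\sigma=\infty]&\le\E[M_n\mathbf 1\{\sigma=\infty\}]+\E[1-M_n]\le0.04,\label{eq:stop}\\
\E\Big[\sum_{i\notin J,\ i<\sigma}\Delta_i^2\Big]&=\mathrm{Var}[L_n]\le1.04\cdot0.03\le0.04.\label{eq:qv}
\end{align}

Suppose Step~1 succeeds, so that $|\widehat\Delta_i-\Delta_i|\le1/(400k)$ for all $i$. If $\sigma<\infty$, the relevant $i\le\sigma$ with $|\Delta_i|\ge1/(100k)$ satisfy $\sum|\Delta_i|\ge0.01$. Each is marked with probability at least $\min\{1,750|\Delta_i|\}$. The probability that none is marked is at most $e^{-7.5}<0.001$.

On the other hand, a variable can be marked only if $|\Delta_i|\ge1/(400k)$, and it is then marked with probability at most $2000|\Delta_i|\le8\cdot10^5k\Delta_i^2$. By~\eqref{eq:qv} and Markov's inequality, the probability that Step~1 succeeds and at least $10^6k$ irrelevant variables before $\sigma$ are marked is at most $0.032$. Together with~\eqref{eq:stop}, the total failure probability is at most $0.01+0.04+0.001+0.032<0.1$.
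\end{proof}

\subsection{Learning via Leave-One-Out Prediction}\label{sec:unknown}

When $\calP$ is unknown we cannot generate fresh points, but we can still generate fresh labels. For a sequence $y$ of $T$ labeled examples, let $M_t(y)$ be $\delta$ plus the probability that $\calA$ accepts after labels $t+1,\ldots,T$ are replaced by fair coins. Put
\[
v_t(y):=\frac{M_t(y)}{M_{t-1}(y)}-1.
\]
Since $M_{t-1}$ is the average of $M_t$ over the $t$-th label, $v_t$ lies in $(-1,1)$ and changes sign when that label is flipped.

For a multiset $R$ of at least $T-1$ examples and another example $z$, let $v_R(z)$ be the mean of $v_t(y)$ in the following experiment. Choose $t\in[T]$ uniformly, put $z$ in position $t$ of $y$, and fill the other positions from $R$ without replacement. Then $v_R(x,b)=b\,v_R(x,1)$.

These functions predict an omitted example well on average. To convert this into a high-probability guarantee, we adapt the forward and reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{ACSZ23}.

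\begin{algorithm}[ht]
\textbf{Input:} A $T$-sample algorithm $\calA$ and sample access to $\calQ$\\
\textbf{Output:} A function $u:\Omega\to[-\frac12,\frac12]$

\medskip
$\textsc{Score-Learner}(\calA,\calQ)$:
\begin{enumerate}
\item Draw $z_1,\ldots,z_{2T}\sim\calQ$, and let $R_m$ be the multiset $\{z_1,\ldots,z_m\}$.
\item Set $\bar v:=\frac1T\sum_{m=T+1}^{2T}v_{R_{m-1}}$ and output $u(x):=\bar v(x,1)/17$.
\end{enumerate}
\caption{Learning from a tester when $\calP$ is unknown.}
\end{algorithm}

\begin{proposition}\label{prop:score}
Suppose $\calA$ detects $\calQ$ with error $\delta$, and let $0<\beta<1$. With probability at least $1-3\beta$, the function $h(x,b)=1+b\,u(x)$ obtained from \textsc{Score-Learner} satisfies
\[
17T\cdot\edge_{\calQ}(h)\ge\ln\frac1{4\delta}-52\ln\frac1\beta.
\]
\end{proposition}

\begin{proof}
Write $\psi_c(v):=v-v^2/c$ and $\phi(y):=\ln(M_T(y)/M_0(y))$. Since $\ln(1+v)\le\psi_4(v)$ on $(-1,1)$, we have $\sum_t\psi_4(v_t(y))\ge\phi(y)$. For $|R|\ge T$, let $\Phi(R)$ be the mean of $\phi$ over sequences of $T$ examples drawn from $R$ without replacement. Concavity of $\psi_4$ gives
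\begin{equation}\label{eq:loo}
\frac1{|R|}\sum_{z\in R}\psi_4(v_{R-z}(z))\ge\frac{\Phi(R)}T.
\end{equation}
Let $w_m:=v_{R_{m-1}}(z_m)$. With all sums over $T<m\le2T$, define
\[
X_1:=\frac1T\sum_m\Phi(R_m),\qquad X_2:=\sum_m\psi_8(w_m),\qquad X_3:=\sum_m\E_{z\sim\calQ}\big[\psi_{16}(v_{R_{m-1}}(z))\big].
\]
We show in turn that each of these is large.

Under $\calQ^T$ we have $\E[M_0]\le2\delta$ and $\E[1/M_T]\le\E[(1-A)/\delta+A]\le2$. The variable $X_1$ is an average of values of $\phi$ at sequences distributed as $\calQ^T$. By Jensen's inequality and Cauchy--Schwarz,
\begin{equation}\label{eq:X1}
\E[e^{-X_1/2}]\le\E\sqrt{M_0/M_T}\le2\sqrt\delta.
\end{equation}

Set $\theta:=1/25$. For $|v|\le1$ we have $\theta\psi_8(v)^2\le v^2/16$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\begin{equation}\label{eq:exp}
e^{-\theta\psi_8(v)}\le1-\theta\psi_4(v)\qquad\text{and}\qquad e^{\theta\psi_8(v)}\le1+\theta\psi_{16}(v).
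\end{equation}
Let $\calG_m$ be generated by $R_m$ and $z_{m+1},\ldots,z_{2T}$. Given $\calG_m$, the example $z_m$ is uniform in $R_m$. By~\eqref{eq:loo} and~\eqref{eq:exp},
\[
\E\big[e^{\theta(\Phi(R_m)/T-\psi_8(w_m))}\,\big|\,\calG_m\big]\le1.
\]
The corresponding factors with larger indices are $\calG_m$-measurable, so we may integrate out $m=T+1,T+2,\ldots$ in order. In the forward direction, we condition on $z_1,\ldots,z_{m-1}$ and use the second inequality in~\eqref{eq:exp}. The two arguments give
\begin{equation}\label{eq:X23}
\E[e^{\theta(X_1-X_2)}]\le1\qquad\text{and}\qquad\E[e^{\theta(X_2-X_3)}]\le1.
\end{equation}
Apply Markov's inequality to the three bounds in~\eqref{eq:X1} and~\eqref{eq:X23}. With probability at least $1-3\beta$,
\[
X_3\ge X_1-50\ln\frac1\beta\ge\ln\frac1{4\delta}-52\ln\frac1\beta.
\]
Finally, $1/(1+v/17)\le1-\psi_{16}(v)/17$ for $|v|\le1$. By concavity of $\psi_{16}$, we conclude that $\edge_{\calQ}(h)\ge\E_{\calQ}[\psi_{16}(\bar v)]/17\ge X_3/(17T)$.
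\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Amplify $\calA$ to error $\delta^{75}$, using $T'=225T$ examples. Apply Proposition~\ref{prop:score} with $\delta^{75}$ in place of $\delta$ and with $\beta=\delta/3$. Since $\delta\le1/100$, its right-hand side is at least $9\ln(1/\delta)$. The edge is therefore at least $\ln(1/\delta)/N$, where $N=2T'$.
\end{proof}

The corollary combines this learner with confidence-rated boosting~\cite{SS99} and sample compression~\cite{LW86}.

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Let $N=O(T)$ be as in Theorem~\ref{thm:unknown} with $\delta=1/100$. Draw $m$ training examples, give each weight $1$, and set $r:=\lceil N\ln(2m)\rceil$. We perform $2r$ rounds.

In round $j$, run the learner on $N$ draws from the weighted training set. Let $u_j$ be a Monte Carlo estimate of its output, clipped to $[-\frac12,\frac12]$. The estimate uses coins reserved for this round and reused at every point. With $\mathrm{poly}(N,\log m)$ calls to $\calA$, it is within $1/N$ of the exact output on all training points with probability $0.99$. Such an error increases $1/(1+bu(x))$ by a factor of at most $1+2/N$. Since $\ln100>3$, with probability at least $0.98$, dividing each weight by $1+bu_j(x)$ multiplies the total weight by at most $e^{-1/N}$. If it does, make this update. Otherwise declare the round a failure and set $u_j:=0$.

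By Markov's inequality, at least $r$ rounds succeed with probability at least $0.96$. The total weight is then at most $1/2$, so every training example has $\prod_j(1+bu_j(x))>1$. The opposite label has product less than $1$, because $(1+u)(1-u)\le1$. Thus predicting $+1$ exactly when $\prod_j(1+u_j(x))>1$ is correct on the whole training set.

Fix the reserved coins. The classifier is then specified by giving, for each round, either a failure symbol or $N$ indices. For each specification, at least $m-2rN$ training examples are independent of the classifier. The probability that some specification is consistent and has error above $\eps$ is therefore at most $(m^N+1)^{2r}(1-\eps)^{m-2rN}$. This is below $0.01$ for a suitable $m=O\big((T^2/\eps)\log^2(2T/\eps)\big)$.
\end{proof}

\subsection{Testing Truncation via Background Subtraction}\label{sec:subtract}

Let $A$ be a tester designed for $\Poi(\lambda)$, viewed as a function from finite multisets to $[0,1]$. Suppose we observe the signal $\lambda$ only together with an unknown background $\rho$, but we also have a control sample from $\rho$. We would like to run $A$ on the difference of the two samples.

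For points $x_1,\ldots,x_m$ with real weights $w_1,\ldots,w_m$, define
\[
\widetilde A(x,w):=\sum_{I\subseteq[m]}A(\{x_i:i\in I\})\prod_{i\in I}w_i\prod_{i\notin I}(1-w_i).
\]
If all weights lie in $[0,1]$, this is the acceptance probability when each $x_i$ is kept with probability $w_i$. Giving the control points negative weights cancels the background in expectation. The resulting statistic may fluctuate enormously under the alternative, so we do not try to prove that it concentrates. We show instead that a smoothed version of its square is rarely small.

\begin{algorithm}[ht]
\textbf{Input:} $B\ge0$ and independent $Y^+\sim\Poi(K(\lambda+\rho))$, $Y^-\sim\Poi(K\rho)$, where $K:=4(1+2B)$\\
\textbf{Output:} ``Un-truncated'' or ``truncated''

\medskip
$\textsc{Subtraction-Tester}(A,Y^+,Y^-)$:
\begin{enumerate}
\item List all the points as $x_1,\ldots,x_m$. Set $s_i:=1$ for points of $Y^+$ and $s_i:=-1$ for points of $Y^-$.
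\item Compute
\[
Z:=\E_{\zeta\sim\{\pm1\}^m}\Big[\widetilde A\big(x,(s+\sqrt3\,\zeta)/K\big)^2\Big].
\]
\item Output ``truncated'' if $Z\ge\sqrt\delta$, and ``un-truncated'' otherwise.
\end{enumerate}
\caption{Running a tester in the presence of a background.}
\end{algorithm}

\begin{proposition}\label{prop:subtract}
For all finite measures $\lambda$ and $\rho$, \textsc{Subtraction-Tester} satisfies the following.
\begin{itemize}
\item If $\E_{\Poi(\lambda)}[A]\le\delta$ and $\rho\le B\lambda$, it outputs ``un-truncated'' with probability at least $1-\sqrt\delta$.
\item If $\E_{\Poi(\lambda)}[A]\ge1-\delta$, it outputs ``truncated'' with probability at least $1-5\sqrt\delta$.
\end{itemize}
\end{proposition}

We need one lemma for each item.

\begin{lemma}\label{lem:contract}
Let $\Lambda$ be a finite measure on pairs $(x,w)$ with $w$ bounded. Suppose that, as measures in $x$,
\[
\int w\,\Lambda(dx,dw)=\lambda(dx)\qquad\text{and}\qquad\int w^2\,\Lambda(dx,dw)\le\lambda(dx).
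\]
Then $\E_{\Poi(\Lambda)}[\widetilde A^2]\le\E_{\Poi(\lambda)}[A^2]$.
\end{lemma}

\begin{proof}
For any bounded $F$, the extension $\widetilde F$ is at most exponential in the number of points, so all its moments are finite. Grouping the sets $I$ by size gives
\begin{align*}
\E_{\Poi(\Lambda)}[\widetilde F]
&=e^{-|\Lambda|}\sum_{m\ge0}\frac1{m!}\sum_{j=0}^m\binom mj(|\Lambda|-|\lambda|)^{m-j}\int F\,d\lambda^j\\
&=e^{-|\lambda|}\sum_{j\ge0}\frac1{j!}\int F\,d\lambda^j=\E_{\Poi(\lambda)}[F].
\end{align*}
The definition of the extension also gives $D_{(x,w)}\widetilde F=w\,\widetilde{D_xF}$. Applying Proposition~\ref{prop:fock} to $\widetilde A$, we get
\[
\E_{\Poi(\Lambda)}[\widetilde A^2]=\sum_{d\ge0}\frac1{d!}\int(w_1\cdots w_d)^2\Big(\E_{\Poi(\lambda)}[D_{x_1}\cdots D_{x_d}A]\Big)^2d\Lambda^d.
\]
By assumption, replacing $(w_1\cdots w_d)^2\,d\Lambda^d$ with $d\lambda^d$ can only increase each term. The resulting sum is $\E_{\Poi(\lambda)}[A^2]$, again by Proposition~\ref{prop:fock}.
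\end{proof}

The second lemma bounds a negative moment, with no dependence on the degree or the number of variables. Like reverse hypercontractivity~\cite{Bor82}, it is proved by tensorizing a two-point inequality.

\begin{lemma}\label{lem:negative}
If $F$ is a real multilinear polynomial in $m$ variables with $F(0)\ne0$, then
\[
\E_{s\sim\{\pm1\}^m}\left[\frac1{\E_{\zeta\sim\{\pm1\}^m}[F(s+\sqrt3\,\zeta)^2]}\right]\le\frac1{F(0)^2}.
\]
\end{lemma}

\begin{proof}
Let $Z_j:=\E_\zeta[F(s_1+\sqrt3\zeta_1,\ldots,s_j+\sqrt3\zeta_j,0,\ldots,0)^2]$, so that $Z_0=F(0)^2$. Fix $s_1,\ldots,s_{j-1}$, and assume inductively that $Z_{j-1}>0$. The expression being squared in $Z_j$ equals $a+(s_j+\sqrt3\zeta_j)b$, where $a$ and $b$ are functions of $\zeta_1,\ldots,\zeta_{j-1}$. In the $L^2$ norm over these variables,
\[
Z_{j-1}=\|a\|^2\qquad\text{and}\qquad Z_j=q+2s_j\langle a,b\rangle,\quad\text{where }q:=\|a\|^2+4\|b\|^2.
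\]
By Cauchy--Schwarz, $q^2-4\langle a,b\rangle^2\ge q^2-4q\|b\|^2=q\|a\|^2>0$. Hence $Z_j>0$ and
\[
\E_{s_j}\left[\frac1{Z_j}\right]=\frac q{q^2-4\langle a,b\rangle^2}\le\frac1{Z_{j-1}}.
\]
Iterating over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subtract}]
With $\zeta$ random, the pairs $\big(x_i,(s_i+\sqrt3\zeta_i)/K\big)$ form a Poisson process. Its intensity $\Lambda$ satisfies
\[
\int w\,\Lambda(\cdot,dw)=(\lambda+\rho)-\rho=\lambda\qquad\text{and}\qquad\int w^2\,\Lambda(\cdot,dw)=\frac4K(\lambda+2\rho).
\]
If $\rho\le B\lambda$, the second measure is at most $\lambda$. Under the hypotheses of the first item, Lemma~\ref{lem:contract} gives $\E[Z]\le\E_{\Poi(\lambda)}[A^2]\le\delta$, and Markov's inequality proves that item.

For the second item, generate the data from two independent processes. The signal points are drawn from $\Poi(K\lambda)$ and have sign $+1$. The background points are drawn from $\Poi(2K\rho)$ and have independent uniform signs. Condition on all the points and on which of them are signal points, leaving the background signs random.

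Let $F(v)$ be the value of $\widetilde A$ when each signal point has weight $1/K$ and the background points have weights $v/K$. Averaging over the signal coordinates of $\zeta$, multilinearity and Jensen's inequality give
\[
Z\ge\E_\zeta[F(s+\sqrt3\,\zeta)^2],
\]
where $s$ and $\zeta$ now range over the background coordinates only.

The number $F(0)\in[0,1]$ is the acceptance probability when each signal point is kept with probability $1/K$. The kept points are distributed as $\Poi(\lambda)$, so $\E[F(0)]\ge1-\delta$. Thus $F(0)\ge1/2$ except with probability $2\delta$. In that case Lemma~\ref{lem:negative} bounds the conditional mean of $1/Z$ by $4$. Therefore $\Pr[Z<\sqrt\delta]\le2\delta+4\sqrt\delta\le5\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We first relate fixed and Poisson sample sizes. A $T$-sample tester can be amplified and then run on randomly chosen points of a Poisson sample of mean size $t=O(T)$, with error at most $\delta:=10^{-6}$. \textsc{Subtraction-Tester} then errs with probability at most $1/200$. Aborting when it requests more than $200$ times its expected number of samples adds at most $1/200$ to the error. It thus suffices to bound the expected number of samples.

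For the first item, let $\calD\in\{\calP\}\cup\calC$, take $t=O(\Test(\calC))$, and set
\[
\lambda:=t\calD,\qquad B:=\frac{1-\eta}\eta,\qquad\rho:=Bt\calP.
\]
When $\calD=\calP$ we have $\rho=B\lambda$, as required. We can generate $Y^-$ ourselves. Since $\lambda+\rho=(t/\eta)\big((1-\eta)\calP+\eta\calD\big)$, generating $Y^+$ takes $Kt/\eta\le8t/\eta^2$ samples from the input distribution in expectation.

For the second item, $O(T/\alpha)$ labeled examples contain $T$ positive ones with any desired constant probability. Running an amplified truncation tester on the positive examples shows that $\Lab(\calF)=O(\Test(\{\calP|_S:S\in\calF\})/\alpha)$.

For the converse, let $\calD$ be $\calP$ or $\calP|_S$, and take $t=O(\Lab(\calF))$. For a measure $\mu$ on $\Omega$, write $\mu^{(b)}$ for its copy on $\Omega\times\{b\}$. Set
\[
\lambda:=t\big((\alpha\calD)^{(1)}+(\calP-\alpha\calD)^{(0)}\big),\qquad\rho:=t(\alpha\calD)^{(0)},\qquad B:=1.
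\]
If $\calD=\calP|_S$, then $\lambda/t$ is the law of $(x,\mathbf 1_S(x))$. If $\calD=\calP$, it is the law with independent labels, and $\rho\le\lambda$ because $\alpha\le1-\alpha$. Since $\lambda+\rho=t\big((\alpha\calD)^{(1)}+\calP^{(0)}\big)$, we can generate both $Y^+$ and $Y^-$ from $2K\alpha t=24\alpha t$ samples of $\calD$ in expectation.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Three standard examples show that the losses in our reductions are necessary.

\begin{proposition}
The following hold.
\begin{enumerate}
\item If $\calP(S)=1-\eps$ with $0<\eps\le1/2$, then $\Test(\{\calP|_S\})=\Theta(1/\eps)$, and every hypothesis has edge at most $2\eps$ on $\calP|_S$.
\item If $\calP(S)=1/2$ and $\calC=\{\calP|_S\}$, then $\Test(\calC)=O(1)$ and $\Test(\calC_\eta)=\Omega(1/\eta^2)$.
\item One algorithm with $O(2^{k/2})$ examples detects every distribution on $\zo^k$ labeled by a Boolean function. PAC learning this class to small error $\eps$ requires $\Omega(2^k/\eps)$ examples.
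\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, $O(1/\eps)$ samples from $\calP$ include a point outside $S$ with probability $99/100$. Conversely, the total variation distance between $\calP^T$ and $(\calP|_S)^T$ is $1-(1-\eps)^T\le\eps T$. For any hypothesis $h$, Cauchy--Schwarz gives
\[
\calP(S)^2\le\E_{\calP}[h]\cdot\E_{\calP}[\mathbf 1_S/h]\le\calP(S)\E_{\calP|_S}[1/h].
\]
Its edge is therefore at most $-\ln(1-\eps)\le2\eps$.

For the second item, the first gives $\Test(\calC)=O(1)$. The distribution in $\calC_\eta$ has density $1\pm\eta$ relative to $\calP$, so its Kullback--Leibler divergence from $\calP$ is at most $\eta^2$. Pinsker's inequality gives the lower bound.

For the third item, accept unless some point appears with both labels. This algorithm always accepts labels given by a function. Under any distribution on $\zo^k$, a batch of $O(2^{k/2})$ examples contains a repeated point with probability at least $1/2$, and fair labels disagree on such a pair with probability $1/2$. A constant number of batches therefore suffices. The class has VC dimension $2^k$, and learning a class of VC dimension $d\ge2$ to small error $\eps$ requires $\Omega(d/\eps)$ examples~\cite{EHKV89}.
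\end{proof}

\end{document}
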